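# Deep Self-Attention through the Lens of Interactions: Depth Collapse, Head Dimension, Feature Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

One self-attention layer can represent every pairwise interaction between entities if its dimension is as large as the vocabulary. Practical Transformers have much smaller heads, but they also have depth, wide residual streams and large MLPs. We prove that on long contexts these resources cannot replace head dimension. For independent tokens and any mutual interaction that is not concentrated on rare entities, a depth-$D$ softmax Transformer with $H$ heads of dimension $R$ is matched by a *single layer* with heads of dimension $R+2$. At length $L$, this layer has $(H\log L/\varepsilon)^{O(D)}$ heads, where $\varepsilon$ is the error that the deep model tolerates in its attention outputs. The result covers bidirectional and causal models with arbitrary MLPs, positional encodings and width. It has two consequences. First, at any fixed depth, head count and tolerance, general interactions need head dimension linear in the vocabulary size, even to explain a small part of the variance. Second, for an explicit coupling of $M$ binary features, one *HyperFeatureAttention* head of polynomial size succeeds, while constant-depth standard Transformers with polynomially many heads and the same logit range need head dimension $2^{\tilde\Omega(M)}$.

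## 1. Introduction

Attention is the only part of a Transformer in which tokens meet (Vaswani et al., 2017). Ustaomeroglu & Qu (2025) treat tokens as interacting entities. They show that one linear self-attention layer represents all sums of pairwise effects exactly if and only if its dimension is at least the vocabulary size $|\mathcal S|$. They view this large dimension as a convenience that compression should remove. They also propose HyperFeatureAttention, which multiplies several attention scores, and argue that it captures couplings of features exponentially more efficiently than stacked standard heads.

Both expectations turn on one question. An MLP can store any table of interactions and evaluate it on a pair of tokens. *Can a deep Transformer use this ability to make up for small heads?* Existing lower bounds leave the question open for three reasons.

(i) Bounds on head dimension concern a single layer.

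(ii) Communication bounds for several layers need a causal mask and limit the total number of bits per token. They stop applying once the width exceeds the context length.

(iii) Bounds through circuit classes or sensitivity ignore the algebraic form of the score. They cannot separate two modules that differ only in their scores.

We show that the answer is no, once the context is long compared with the number of tokens that a model can read directly. Whatever route information takes through the layers, two entities must first find each other through an equality test or through one of the network's own dot products. We extract these tests and turn them into the heads of one layer.

Our contributions are as follows.

- In Section 3, we prove that depth collapses on mutual interactions, with an arbitrarily small loss in accuracy and two extra coordinates per head.
- In Section 4, we determine the head dimension needed for a random interaction, up to an arbitrarily small power of $L$. In particular, the necessity of dimension $\Omega(|\mathcal S|)$ survives softmax, depth, MLPs and approximation.
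- In Section 5, we prove a nearly exponential gap between one HyperFeatureAttention head and deep multi-head softmax attention.

**Related Works.**

**Head Dimension.** Bhojanapalli et al. (2020) and Likhosherstov et al. (2021) study which attention matrices a small head can produce. Sanford et al. (2023) prove one-layer dimension bounds for sparse averaging, and Yehudai et al. (2024) relate dimension to vocabulary size for counting. Opazo (2026) proves exponential feature-rank bounds for one layer of nonnegative kernel attention. Weller et al. (2025) give sign-rank limits for embedding-based retrieval. Closest to our question, Amsel et al. (2024) show that one layer of low-rank heads approximates nearest-neighbor search poorly. They show that depth helps on short contexts and conjecture that it does not on long ones. We prove this behavior for mutual interactions, although we do not treat their particular target.

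**Multi-Layer Lower Bounds.** Chen et al. (2024) prove communication bounds for finite-precision decoders. Hahn (2020) applies restrictions to hard attention, Hao et al. (2022) place it in $\mathsf{AC}^0$, and London & Kanade (2025) use such simulations to separate padded from unpadded models. Our Lemma B.2 adapts the sensitivity estimate of Rossman (2008) for constant-depth circuits, and the comparison of partially planted inputs is also his idea. Estimating attention by Gumbel sampling appears in Haris (2025). The new step is to describe exactly when two inserted tokens meet, in terms of the network's own queries and keys, and to build a shallow model from that description.

## 2. Preliminaries

**Mutual Interactions.** Let $\mathcal S$ be a finite vocabulary with a distribution $\mu$. The input $x=(x_1,\dots,x_L)$ has independent entries with law $\mu$, and $L\ge4$. Let $\mathcal N_i$ be the set of other positions that $i$ can see: all $j\ne i$ in the bidirectional setting, and all $j<i$ in the causal setting. For $f:\mathcal S\times\mathcal S\to\mathbb R^{d_2}$, the target is

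$$y_i=\sum_{j\in\mathcal N_i}f(x_i,x_j).\tag{1}$$

This includes the interaction functions of Ustaomeroglu & Qu (2025), apart from the term $j=i$, which needs no attention. We write $|\cdot|$ for the Euclidean norm and, for independent $a,b\sim\mu$, put

$$\bar f(a,b)=f(a,b)-\mathbb E_{b'}f(a,b'),\qquad \|g\|^2=\Big(\frac1L\sum_i|\mathcal N_i|\Big)\,\mathbb E_{a,b}|g(a,b)|^2 .$$

Then $\|\bar f\|$ is the root mean squared error of the best predictor that ignores the context.

**Deep Self-Attention.** A Transformer has $D$ layers of $H$ heads. The initial state $h_u$ of token $u$ is a function of $x_u$. Each head computes

$$o_u=\sum_{v\in\mathcal N_u\cup\{u\}}\operatorname{softmax}_v\big(\langle q_u(h_u),k_v(h_v)\rangle\big)\,w_v(h_v).$$

Queries and keys lie in $\mathbb R^R$, and $R\ge1$ is the *head dimension*. Values lie in the unit ball of a Euclidean space of any dimension. The next state of $u$ is a function of $h_u$ and its $H$ head outputs. The output $F_u$ is a function of the last state.

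All of these maps are arbitrary and may vary with the layer, head and position. Thus MLP size, width, normalization and absolute or rotary positional encodings are unrestricted. The model has *logit range* $B$ if, in every head, $|\langle q_u(h),k_v(h')\rangle|\le B$ for all positions and states. Only Section 5 assumes a bound on $B$.

**Robust Error.** Some limit on precision is unavoidable. Otherwise one uniform head could encode the whole histogram in a single real number for the MLP to decode. An *$\varepsilon$-run* is a forward pass in which every head output is perturbed by a vector of norm at most $\varepsilon$. We define

$$\mathcal E_\varepsilon^2=\mathbb E_x\sup_{\varepsilon\text{-runs}}\frac1L\sum_{i}|F_i-y_i|^2 .$$

In particular, $\mathcal E_0$ is the usual root mean squared error.

**Remark 2.1 (Norm-Bounded Transformers).** Suppose that the query, key, value, update and output maps are $\Lambda$-Lipschitz, and that queries and keys have norm at most $\Lambda$, with $\Lambda\ge1$. This holds for standard pre-normalized blocks with bounded weights and a positive normalization stabilizer. A state error $e$ gives a head error of at most $5\Lambda^2e+\varepsilon$. Hence $e+\varepsilon$ grows by a factor of at most $6H\Lambda^3$ per layer, and

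$$\mathcal E_\varepsilon\le\mathcal E_0+\varepsilon(6H\Lambda^3)^{D+1}.$$

Our lower bounds therefore apply to the ordinary noiseless error of these models, up to an additive $o(1)$, when $D$ is fixed and $H\Lambda\le L^{c'/D^2}$ for a small constant $c'>0$.

## 3. Representing Mutual Interactions with Deep Attention

**Assumption 3.1 (Balanced Interaction).** For every $a$ we have $L\,\mathbb E_b|\bar f(a,b)|^2\le3$, and for every $b$ we have $L\,\mathbb E_a|\bar f(a,b)|^2\le3$.

The constant only fixes a scale. The assumption excludes interactions carried by a few rare entities, which a deep model could copy to many positions and process there.

Throughout this section, $\varepsilon,\delta\in(0,1]$ and the deep model has outputs of norm at most $Y\ge1$. For a sufficiently large absolute constant $C$, we set

$$Z=(Y/\delta)^{C}\,(H\log L/\varepsilon)^{CD}.\tag{2}$$

**Theorem 3.2 (Depth Collapse).** *Under Assumption 3.1, consider a Transformer with depth $D$, $H$ heads per layer, head dimension $R$ and robust error $\mathcal E_\varepsilon$. There is a one-layer Transformer with the same mask and at most $Z$ heads of dimension $R+2$ whose robust error at tolerance $1/4$ is at most $\mathcal E_\varepsilon+\delta$.*

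The quantity $Z$ does not depend on the vocabulary, the width, the MLPs or $R$. With the other parameters fixed it is polylogarithmic in $L$, so the new layer reads a vanishing fraction of the context. The theorem follows from a description of the pairs that a deep model can use.

**Definition 3.3 (Filter).** A *filter of dimension $R$* consists of integer labels $\phi(a),\psi(b)$ and a score

$$z(a,b)=\langle q(a),k(b)\rangle-\lambda ,$$

where $q(a),k(b)\in\mathbb R^R$, and $\lambda$ is a function of $a$ alone or of $b$ alone. Its *support* is $\{\phi(a)=\psi(b),\ z>0\}$ and its *core* is $\{\phi(a)=\psi(b),\ z>1\}$. It has range $B$ if $|\langle q(a),k(b)\rangle|\le B$ for all $a,b$.

**Theorem 3.4 (Filter Cover).** *In the setting of Theorem 3.2, there are at most $Z$ filters of dimension $R$ such that the union $\mathcal U$ of their supports and the union $\mathcal K$ of their cores satisfy*

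$$(\mu\times\mu)(\mathcal U)\le Z/L,\qquad \|\bar f\,\mathbf 1_{\mathcal K^c}\|\le\mathcal E_\varepsilon+\delta .$$

*If the Transformer has logit range $B$, the filters have range $B$.*

On mutual interactions, a deep model therefore does no better than shortlisting a few partners by dot products and evaluating them with an MLP. We prove Theorem 3.4 in Appendix B and Theorem 3.2 in Appendix C.

**Example 1 (Colliding Agents).** Place agents uniformly on a discrete circle, and let two agents collide when they are close, an event of probability at most $2/L$. Closeness is a threshold on the cosine of the angle between them, so the collisions form the support of a filter of dimension $2$. By Lemma C.1, one layer with head dimension $4$ suffices for any vocabulary size.

**Example 2 (Genotype-Phenotype Mapping).** Suppose that each allele is activated by an unstructured list of other alleles. An MLP can store all the lists, but no geometry suggests a shortlist. We analyze this case next.

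## 4. Head Dimension and Vocabulary Size

For a constant $c>0$, we say that the context is *long* for a model if

$$(H\log L/\varepsilon)^D\le L^{c}.\tag{3}$$

**Theorem 4.1 (Random Interactions).** *For every $\gamma\in(0,1/2]$ there is $c>0$ such that the following holds for all large $L$ and all $N=|\mathcal S|\ge L^2$. Let $\mu$ be uniform, and let the values $f(a,b)\in\{0,1\}$ be independent with mean $1/L$. With probability at least $1-1/N$, we have $\|\bar f\|^2\ge1/5$ and:*

*(a) One layer with $O(\log^3L)$ heads of dimension at most $4N/L+3$ achieves $\mathcal E_{1/4}\le1/L$.*

*(b) Every Transformer that satisfies (3) and has $R\le N/L^{1+\gamma}$ has $\mathcal E_\varepsilon\ge\|\bar f\|-L^{-c}$.*

The proof is in Appendix D. Below the threshold, the model is essentially no better than one that ignores the context. Since (3) does not involve $N$, we can fix $L$ and let the vocabulary grow.

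**Corollary 4.2 (Linear Dimension Is Necessary).** *For all $D,H,\varepsilon$ there are $L$ and $c''>0$ such that every large vocabulary admits an interaction with $\|\bar f\|^2\ge1/5$ on which all Transformers with $R\le c''|\mathcal S|$ have $\mathcal E_\varepsilon\ge0.99\,\|\bar f\|$.*

**Remark 4.3 (The Dependence on Depth Is Sharp).** Let $L=H^D$ in the bidirectional setting. In layer $t$, let each token read the $H$ positions obtained by varying its $t$-th base-$H$ digit. A large multiple of the two-dimensional score $2v^*v-v^2$ selects position $v^*$, and one-hot values transmit states with tolerance $1/4$. After $D$ layers every token knows the input, so $R=2$ suffices for every $f$. Hence a condition like (3) is needed. Moreover, Theorem 4.1 at depth one shows that a single layer of dimension $4$ needs $H^{\Omega(D)}$ heads to match this model. The exponent in (2) is therefore optimal up to a constant factor.

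## 5. Extension to HyperFeatureAttention

A HyperFeatureAttention head of order $A$ replaces the score by a product $\prod_{r=1}^A\langle q^{(r)},k^{(r)}\rangle$ of linear query-key products (Ustaomeroglu & Qu, 2025). We use the softmax version with a single value map. Its proposers give an informal argument that two linear attention layers cannot express such couplings. We prove a separation from deep softmax networks with arbitrary MLPs.

**A Coupled Interaction.** Let $L=2^\ell$ and let $m\ge\ell$ be even. An entity $a$ consists of $\ell$ nonzero blocks $a^1,\dots,a^\ell\in\{0,1\}^m$, so it has $M=\ell m$ binary features. The distribution $\mu$ is uniform. Let $\tilde b^r$ be $b^r$ with its two halves exchanged, and set

$$f(a,b)=\prod_{r=1}^{\ell}\mathbf 1\big\{\langle a^r,\tilde b^r\rangle\text{ is even}\big\}.\tag{4}$$

**Theorem 5.1 (Efficiency of HyperFeatureAttention).** *There is an absolute constant $c>0$ such that, for all large $L$, the interaction (4) has $\|\bar f\|^2\ge1/5$ and:*

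*(a) One HyperFeatureAttention head of order $M$, followed by a token-wise readout, achieves $\mathcal E_\varepsilon\le\sqrt{3/L}$ for $\varepsilon=1/(16\ell^2)$. It has factors of dimension $m+1$, values of dimension $O(\ell^5)$ and logit range $3\ln L$.*

*(b) Every Transformer that satisfies (3), has logit range $B\ge1$, and has*

$$\log(2R)\le\frac{cM}{B\log^2L}$$

*has $\mathcal E_\varepsilon\ge\|\bar f\|-L^{-c}$.*

The proof is in Appendix E. For fixed depth and any polynomial bounds on $H$ and $1/\varepsilon$ in $M$, a length $L=M^{O(1)}$ satisfies (3). At the logit range used in (a), standard attention then needs $R\ge2^{\Omega(M/\log^3M)}$.

The choice $m=\ell^4$ gives one family of tasks that defeats all polynomial budgets. On this family, every successful fixed-depth model with $B\le\ell^2$ has $\max(R,H,1/\varepsilon)\ge2^{\Omega(M^{1/5})}$.

**Why Bound the Logit Range.** Suppose that $f^{-1}(1)$ is a union of $s$ sets, each the complement of a union of $s$ rectangles. Each such set is the support of a filter of dimension $s$, whose score is $1/2$ minus the number of rectangles containing the pair. Lemma C.1 then gives an accurate layer with $O(s\log^3L)$ heads of dimension $s+2$. Removing the range condition for the family $m=\ell^4$ would thus place an explicit function outside the communication class $\Sigma_2^{cc}$ (Babai et al., 1986). To our knowledge this is an open problem.

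## 6. Conclusion

For mutual interactions on long contexts, a deep Transformer can be replaced by one layer with essentially the same head dimension. The attention score is therefore a bottleneck that the rest of the network cannot remove. Unstructured interactions need heads whose dimension grows with the vocabulary, and HyperFeatureAttention can save a nearly exponential factor on coupled ones.

Our results concern representation, so the lower bounds hold for every training procedure. They assume independent tokens, balanced interactions, and either noise tolerance or bounded norms. Dependent tokens and arbitrary models with exact logarithmic-precision arithmetic remain open.

## A. Notation and Standard Facts

We write $\log$ for the base-two logarithm. The proofs use the following known facts.

**(F1) Gumbel variables.** If the $G_v$ are independent standard Gumbel variables, then $\arg\max_v(s_v+G_v)$ has law $\operatorname{softmax}(s)$. The function $\Psi(z)=\mathbb P[z+G_v>0]=1-\exp(-e^z)$ is increasing. It satisfies $\Psi(z)\le e^z$, and $\Psi(z)\ge e^z/2$ for $z\le0$.

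**(F2) Concentration.** A binomial variable $X$ satisfies $\mathbb P[X\ge\kappa]\le2^{-\kappa}$ for $\kappa\ge6\,\mathbb EX$. By McDiarmid's inequality, the mean of $T\ge4/\varepsilon^2$ i.i.d. vectors in a Euclidean unit ball is farther than $\varepsilon$ from its expectation with probability at most $e^{-T\varepsilon^2/8}$.

**(F3) Switching lemma** (Håstad, 1986; O'Donnell, 2014, §4.4). A $p$-restriction independently leaves each Boolean variable free with probability $p$ and otherwise fixes it uniformly. After a $p$-restriction, a DNF of width $w$ has decision-tree depth at least $s$ with probability at most $(5pw)^s$.

**(F4) Sign patterns** (Warren, 1968; Alon et al., 1985). For $r\le N/2$, real $N\times N$ matrices of rank at most $r$ with no zero entries have at most $(4eN/r)^{2Nr}$ sign patterns.

**(F5) Factorization norm** (Linial et al., 2007). Let $\gamma_2(Q)$ be the least value of $\max_a|\xi_a|\cdot\max_b|\xi'_b|$ over factorizations $Q(a,b)=\langle\xi_a,\xi'_b\rangle$. This is a norm, it is submultiplicative under entrywise products, and $\gamma_2(Q)\le\sqrt{\operatorname{rank}Q}\,\max|Q(a,b)|$.

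**(F6) Approximating the sign** (Gilyén et al., 2019). For $\tau,\xi\in(0,1/2)$, some polynomial of degree $O(\tau^{-1}\log(1/\xi))$ is bounded by $1$ on $[-2,2]$ and is within $\xi$ of the sign function on $[-2,2]\setminus(-\tau,\tau)$.

## B. Proof of Theorem 3.4: Filter Cover

If $Z\ge L$, one filter with constant labels and constant score $2$ suffices. We may therefore assume that $D,H,Y,12/\delta\le L$. We prove the error bound with $12\delta$ in place of $\delta$, using only $D,H,Y,1/\delta\le L$. Rescaling $\delta$ then gives the theorem.

### B.1. Replacing Averages by Selections

Let $T=\lceil56\varepsilon^{-2}\ln L\rceil$. We replace each head by $T$ *selectors*, each of which picks one position, and we use the mean of the selected values as the head output. There are $K=HT$ selectors per layer. The *transcript* of token $u$ is defined by

$$\tau_u^0=x_u,\qquad\tau_u^t=\big(\tau_u^{t-1},\,(v_\eta,\tau_{v_\eta}^{t-1})_{\eta\le K}\big),$$

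where $v_\eta$ is the position picked by selector $\eta$. A transcript determines the state of its token.

For every layer $t$, selector $\eta$, position $v$ and possible transcript $\tau$, draw an independent Gumbel variable $G^{t,\eta}(v,\tau)$. Selector $\eta$ of token $u$ picks the $v\in\mathcal N_u\cup\{u\}$ with the largest *perturbed score*

$$\langle q_u(h_u),k_v(h_v)\rangle+G^{t,\eta}(v,\tau_v^{t-1}).$$

The Gumbel variable is indexed by the key's transcript, so a key whose transcript changes receives a fresh one. There are finitely many possible transcripts, so almost surely distinct positions never tie. Let $\tilde F$ be the output of this network.

**Lemma B.1.** *We have $\mathbb E_{G,x}\frac1L\sum_i|\tilde F_i-y_i|^2\le(\mathcal E_\varepsilon+2\delta)^2$.*

*Proof.* Fix $x$. Given the earlier layers, the $T$ selections of one head at one token are independent samples from its softmax, by (F1). By (F2), the computation is an $\varepsilon$-run except with probability $DHL\cdot L^{-7}\le\delta^2/Y^2$. On the exceptional event, replacing it by the noiseless run changes each output by at most $2Y$. The triangle inequality in $L^2$ gives the claim. ∎

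### B.2. Two Inserted Entities Rarely Meet

Draw $(i,j)$ uniformly from the pairs with $j\in\mathcal N_i$. Let $x^a$ be $x$ with entry $i$ replaced by $a$. Let $x^b$ be $x$ with entry $j$ replaced by $b$, and let $x^{ab}$ have both replacements. Define

$$U_t=\{u:\tau_u^t(x^a)\ne\tau_u^t(x)\},\qquad V_t=\{u:\tau_u^t(x^b)\ne\tau_u^t(x)\}.$$

These sets increase with $t$. For fixed $(G,x,i,j)$, the set $U_t$ depends only on $a$, and $V_t$ depends only on $b$.

On the four inputs $x,x^a,x^b,x^{ab}$, a transcript is a function of two bits that record which replacements were made. We call it *mixed* if it depends on both bits.

**Lemma B.2.** *Fix the Gumbel variables, and draw $a,b\sim\mu$ independently. For some $\Gamma=(K\log L)^{O(D)}$ depending only on $K,L,D$,*

$$\mathbb E|U_D|\le\Gamma,\qquad\mathbb E|V_D|\le\Gamma,\qquad\mathbb P[\,i\in V_D\text{ or some transcript is mixed}\,]\le\Gamma/L .$$

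*Proof.* We may assume $K\le L$, since otherwise the bounds are trivial. Draw two independent inputs $x^{(0)},x^{(1)}$ and a uniform $\sigma\in\{0,1\}^L$. Put $x_u=x_u^{(\sigma_u)}$, and let $a,b$ be the unused entries at $i,j$. After conditioning on $x^{(0)},x^{(1)}$, each transcript is a function of $\sigma$, and the two replacements flip bits $i$ and $j$.

**Step 1: Restrictions give shallow decision trees.** Let $s=\lceil7\log L\rceil$, $r=3Ks^2$ and $p=1/(30r)$. Apply one $p$-restriction per layer. We claim that, except with probability $L^{-2}$, all transcripts end up with decision trees of depth at most $r$.

This holds at layer $0$. Suppose that it holds at layer $t-1$, and apply the next restriction.

An existing tree keeps depth at least $s$ with probability at most $(2pr)^s\le2^{-s}$. Indeed, in that case a uniform completion follows a path with $s$ free variables with probability at least $2^{-s}$. On the other hand, the path of a uniform input is independent of the set of free variables, so it contains $s$ of them with probability at most $(pr)^s$.

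The event that position $v$ loses a given selection is an OR, over competitors, of predicates of three transcripts. It is therefore a DNF of width $3r$. By (F3), it acquires a tree of depth below $s$ except with probability $2^{-s}$.

Suppose that none of these failures occurs. For a given selection, take the leaves at which $v$ wins, over all $v$. They partition the restricted cube into subcubes that each fix fewer than $s$ variables. To find the winner, repeatedly query all variables of a subcube that is consistent with the answers so far. A wrong subcube conflicts with the true one at a variable not queried before, so at most $s$ rounds are needed. The new transcript thus has depth at most $s+K(s^2+s)\le r$.

The total failure probability is at most $D(KL^2+L)2^{-s}\le L^{-2}$.

**Step 2: Counting sensitive positions.** Fix one transcript. At $\sigma$, let $N_1$ count the positions whose flip changes it, and let $N_2$ count the ordered pairs for which it is mixed.

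A tree of depth $r$ has at most $r$ such positions. It has at most $4r^2$ such pairs, because one member must lie on the path of $\sigma$, and the other must lie on that path or on the path obtained by flipping the first.

The final free set contains each position independently with probability $p^D$, and it is independent of $\sigma$. Therefore

$$p^D\,\mathbb EN_1\le r+1,\qquad p^{2D}\,\mathbb EN_2\le4r^2+1 .$$

Each value of $i$ or $j$ has probability at most $2/L$, and each pair $(i,j)$ has probability at most $3/L^2$. Summing over the $(D+1)L$ transcripts proves all three bounds. ∎

### B.3. How Two Entities Meet

We say that $a$ and $b$ have a *contact* if one of the following holds, or if (C2) or (C3) holds with $(a,U)$ and $(b,V)$ exchanged.

- **(C1)** $U_D\cap V_D\ne\emptyset$.
- **(C2)** For some $t$ and $u\in U_t$, a layer-$t$ selector of $u$ picks a position in $V_{t-1}$ on input $x^a$.
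- **(C3)** For some $t$, some $u\in U_t$, some layer-$t$ selector and some $v\in V_{t-1}\cap(\mathcal N_u\cup\{u\})$, the perturbed score formed from $\tau_u^{t-1}(x^a)$ and $\tau_v^{t-1}(x^b)$ exceeds that selector's winning score at $u$ on $x^a$.

These conditions do not refer to the run on $x^{ab}$.

**Lemma B.3.** *Some transcript is mixed if and only if there is a contact. If there is no contact and $i\notin V_D$, then $\tilde F_i(x^{ab})=\tilde F_i(x^a)$.*

*Proof.* Suppose first that no transcript is mixed. Then (C1) fails. For $u\in U_t$ we have $\tau_u^t(x^{ab})=\tau_u^t(x^a)$. For $v\in V_{t-1}$ we have $\tau_v^{t-1}(x^{ab})=\tau_v^{t-1}(x^b)\ne\tau_v^{t-1}(x^a)$. Since $\tau_u^t$ contains the transcripts that it selects, (C2) fails. The score in (C3) is the actual score of $v$ on $x^{ab}$, where the winning score is the same as on $x^a$. So (C3) fails too. The exchanged conditions fail by symmetry.

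Now suppose that there is no contact. We show by induction on $t$ that

$$\tau_u^t(x^{ab})=\tau_u^t(x^a)\ \text{ for }u\notin V_t,\qquad\tau_u^t(x^{ab})=\tau_u^t(x^b)\ \text{ for }u\notin U_t .$$

This implies both remaining claims, and it is clear for $t=0$. Since (C1) fails, $U_t$ and $V_t$ are disjoint for every $t$.

Let $u\in U_t$, and consider one of its selectors on $x^{ab}$. The query and all keys outside $V_{t-1}$ have their transcripts from $x^a$. These keys include the winner on $x^a$, because (C2) fails. The keys in $V_{t-1}$ have their transcripts from $x^b$, and they lose because (C3) fails and there are no ties. Hence $\tau_u^t(x^{ab})=\tau_u^t(x^a)$. The case $u\in V_t$ is symmetric.

Finally, let $u\notin U_t\cup V_t$. The query, the winner and their transcripts agree on $x$, $x^a$ and $x^b$. By induction, these two transcripts are unchanged on $x^{ab}$. Every other key has its transcript from $x^a$ or from $x^b$, where it loses. Hence $\tau_u^t$ is the same on all four inputs. ∎

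### B.4. Constructing the Filters

Let $\omega=(G,x,i,j)$. The mutual interaction expressed by the network is

$$g(a,b)=\mathbb E_\omega\big[\tilde F_i(x^{ab})-\tilde F_i(x^a)\big].$$

**Step 1: $g$ approximates $\bar f$.** For fixed $i$, the maps $X\mapsto\mathbb E[X\mid x_i,x_j]-\mathbb E[X\mid x_i]$, with $j\in\mathcal N_i$, are orthogonal projections onto mutually orthogonal subspaces. They send $y_i$ to $\bar f(x_i,x_j)$. Apply Bessel's inequality to $\tilde F_i-y_i$, and average over $(i,j)$ using convexity. Lemma B.1 gives the first bound below, and Lemmas B.2 and B.3 give the second:

$$\|g-\bar f\|\le\mathcal E_\varepsilon+2\delta,\qquad\mathbb E_{a,b}|g|\le2Y\Gamma/L.\tag{5}$$

**Step 2: Contacts are a short list of tests.** Put $\zeta=\delta^2/(Y^2\Gamma)$ and $J=\lceil\Gamma/(\zeta\delta^2)\rceil$. List each $U_t$ and $V_t$ in increasing order.

A *test* is an instance of a contact condition, or of the condition $i\in V_D$, with the layer, the selector and the ranks in these lists specified. We only use ranks up to $J$. If $|U_D|,|V_D|\le J$, then any contact, and also the event $i\in V_D$, makes some test pass.

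Fix $\omega$. Tests other than those of type (C3) have the form $\phi(a)=\psi(b)$. If a listed element does not exist, we use a label that never matches.

A test of type (C3) passes when $v$ is visible to $u$ and $z+G^*>0$. Here $G^*$ is the Gumbel variable of $(v,\tau_v^{t-1}(x^b))$, and

$$z(a,b)=\langle q(a),k(b)\rangle-\lambda(a).$$

The vector $q(a)$ is the query of $u$ on $x^a$, the vector $k(b)$ is the key of $v$ on $x^b$, and $\lambda(a)$ is the winning score on $x^a$. Missing vectors are set to zero.

In the causal setting, $v\le u$ holds exactly when there is a binary digit above which $v$ and $u+1$ agree, and at which they equal $0$ and $1$ respectively. We split the test according to this digit, so that visibility also becomes an equality $\phi(a)=\psi(b)$. We read $z$ as $-\infty$ when the labels differ. The exchanged tests are handled in the same way, with $\lambda$ depending on $b$. There are $n_0=O(DKJ^2\log L)$ tests in total.

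Put $\theta=\zeta/n_0$. To a test of type (C3) we attach the filter with score $z-\ln\theta+1$. To every other test we attach the filter with constant score $2$. Each filter keeps the labels of its test. It has dimension $R$ and inherits the logit range of the network.

**Step 3: Removing the Gumbel variable.** Fix $a,b$ and a test of type (C3) at layer $t$. Condition on $x,i,j$ and on the Gumbel variables of earlier layers. This determines $v$ and whether $v\in U_{t-1}$.

If $v\notin U_{t-1}$, then $\tau_v^{t-1}(x^b)$ differs from the transcript of $v$ on both $x$ and $x^a$. So $G^*$ is not used in those two runs, and it is independent of $z$. Consequently,

$$\mathbb P_\omega[\text{test passes},\ v\notin U_{t-1}]=\mathbb E_\omega\big[\Psi(z)\,\mathbf 1\{v\notin U_{t-1}\}\big].\tag{6}$$

The excluded event $v\in U_{t-1}$ implies (C1).

By (F1), the right side of (6) is at most $\theta$ plus the probability that $(a,b)$ lies in the filter's core. Let $P(a,b)$ be the sum of the core probabilities over all tests. Let $e_1(a)=\mathbb P_\omega[|U_D|>J]$ and $e_2(b)=\mathbb P_\omega[|V_D|>J]$. Lemma B.3 gives

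$$|g(a,b)|\le2Y\big(e_1(a)+e_2(b)+\zeta+P(a,b)\big).\tag{7}$$

Conversely, $\Psi(z)\ge\theta/(2e)$ on the filter's support. For random $a,b$, Lemmas B.2 and B.3 show that passing a test has probability at most $\Gamma/L$, and so does (C1). By (6), every filter therefore satisfies

$$\mathbb E_\omega\,(\mu\times\mu)(\text{support})\le(1+2e/\theta)\,\Gamma/L\le7\Gamma/(\theta L).\tag{8}$$

**Step 4: Sampling the filters.** Draw $n_1=\lceil1/(\theta\delta^2)\rceil$ independent copies of $\omega$ and take all their filters. We cover $\mathcal S\times\mathcal S$ by three sets.

Let $X_1$ contain the pairs with $e_1(a)>\zeta$ or $e_2(b)>\zeta$. By Lemma B.2, both $e_1$ and $e_2$ have mean at most $\Gamma/J\le\zeta\delta^2$. The exceptional entities on each side thus have measure at most $\delta^2$. Assumption 3.1 gives $\|\bar f\mathbf 1_{X_1}\|^2\le6\delta^2$.

Let $X_2$ contain the pairs with $P(a,b)>\zeta$. Each copy of $\omega$ puts such a pair in some core with probability at least $\theta$. It is therefore missed with probability at most $e^{-1/\delta^2}\le\delta^2$. Hence $\mathbb E\|\bar f\mathbf 1_{X_2\setminus\mathcal K}\|^2\le3\delta^2$.

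Let $X_3$ contain the remaining pairs. There $|g|\le8Y\zeta$ by (7). By (5),

$$\|g\mathbf 1_{X_3}\|^2\le L\cdot8Y\zeta\cdot2Y\Gamma/L=16\delta^2,$$

and so $\|\bar f\mathbf 1_{X_3}\|\le\mathcal E_\varepsilon+6\delta$.

By Markov's inequality and (8), some draw satisfies both $\|\bar f\mathbf 1_{X_2\setminus\mathcal K}\|\le3\delta$ and $(\mu\times\mu)(\mathcal U)\le21n_0n_1\Gamma/(\theta L)$. For this draw, $\|\bar f\mathbf 1_{\mathcal K^c}\|\le\mathcal E_\varepsilon+12\delta$.

Finally, each of $\Gamma,n_0,n_1,1/\theta$ is at most $(Y/\delta)^{O(1)}(H\log L/\varepsilon)^{O(D)}$. This proves Theorem 3.4. ∎

## C. Proof of Theorem 3.2: Depth Collapse

Given filters whose supports have union $\mathcal U$, call $j\in\mathcal N_i$ a *candidate* for $i$ if $(x_i,x_j)\in\mathcal U$.

**Lemma C.1 (Retrieval).** *Given $n$ filters of dimension $R$ and an integer $\kappa\ge1$, there is a layer with $O(n\kappa^2\log L)$ heads of dimension $R+2$ with the following property. In every $1/4$-run, token $i$ recovers the same set of correct pairs $(j,x_j)$. This set includes a candidate $j$ whenever fewer than $\kappa$ other positions are candidates.*

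*Proof.* We use a superimposed code (Kautz & Singleton, 1964). This is a family of $O(\kappa^2\log L)$ sets of positions such that, for every $j$ and every set $Q$ of at most $\kappa$ other positions, some member contains $j$ and avoids $Q$. A random set of density $1/(\kappa+1)$ meets one such requirement with probability at least $1/(e(\kappa+1))$, so the family exists by a union bound.

For each filter and each member $W$, take a head with score

$$z(x_i,x_v)-\Lambda\big(\phi(x_i)-\psi(x_v)\big)^2-\Lambda\,\mathbf 1\{v\notin W\}.$$

For large $\Lambda$, this score is positive exactly when $v\in W$ and the pair lies in the support. After dropping the terms that depend only on $x_i$, it is an inner product in dimension $R+2$.

Add a small multiple of $v$ to break ties. Then rescale the scores so that the top position has weight at least $15/16$. Both steps are possible because $\mathcal S$ is finite.

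Encode the pairs $(v,x_v)$ by unit value vectors at mutual distance at least $1$. A perturbed head output is within $1/8+1/4<1/2$ of the top position's vector, so it decodes correctly. Given a candidate $j$, choose $W$ to contain $j$ and to avoid $i$ and the other candidates. For a filter whose support contains $(x_i,x_j)$, position $j$ is then on top. ∎

*Proof of Theorem 3.2.* Take the filters of Theorem 3.4. Let $\mathcal U'$ be $\mathcal U$ without the rows $a$ for which $L\,\mu\{b:(a,b)\in\mathcal U\}>Z/\delta^2$. These rows have measure at most $\delta^2$, so

$$\|\bar f\mathbf 1_{(\mathcal U')^c}\|\le\mathcal E_\varepsilon+\delta+\sqrt3\,\delta .$$

Apply Lemma C.1 with $\kappa=\lceil6Z/\delta^2\rceil$. Put $f'=\bar f\mathbf 1_{\mathcal U'}$, and let token $i$ output

$$\sum_{j\in\mathcal N_i\text{ recovered}}f'(x_i,x_j)+|\mathcal N_i|\;\mathbb E_b\big[(f-f')(x_i,b)\big].$$

The error has two parts. The first is the centered sum of the terms $(\bar f\mathbf 1_{(\mathcal U')^c})(x_i,x_j)$. These are independent given $x_i$, so this part has root mean square at most $\|\bar f\mathbf 1_{(\mathcal U')^c}\|$.

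The second part is the sum of $f'$ over missed candidates. Given $(x_i,x_j)\in\mathcal U'$, position $j$ is missed with probability at most $2^{-\kappa}\le\delta^2/L$, by (F2) and $Z\ge\log L$. By Cauchy-Schwarz, this part has mean square at most $L\sum_j\mathbb E|\bar f|^2\cdot\delta^2/L\le3\delta^2$.

The total error is at most $\mathcal E_\varepsilon+5\delta$, with $O(Z\kappa^2\log L)$ heads. Rescaling $\delta$ and enlarging $C$ completes the proof. ∎

## D. Proof of Theorem 4.1: Random Interactions

Both lower bounds use the following form of Theorem 3.4.

**Lemma D.1.** *Let $f$ take values in $\{0,1\}$, with all row and column means at most $2/L$. Suppose that a Transformer satisfies (3) with $c\le1/4$. Put $\delta=L^{-2c}$ and $Z=L^{5Cc}$. Then there are at most $Z$ filters, with the model's dimension and logit range, such that $(\mu\times\mu)(\mathcal U)\le Z/L$ and*

$$\|\bar f\|\le\mathcal E_\varepsilon+O(\delta)+\sqrt{L\,\mathbb E[f\mathbf 1_{\mathcal K}]}.$$

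*Proof.* We have $\bar f^2\le f+4/L^2$, so Assumption 3.1 holds. Given $x_i$, the target is binomial with mean at most $2$, so $\mathbb Ey_i^4=O(1)$. Since $(y_i-1/\delta)_+\le\delta y_i^2$, clipping the outputs to $[0,1/\delta]$ increases the error by $O(\delta)$. Apply Theorem 3.4 with $Y=1/\delta$, and use $\|\bar f\mathbf 1_{\mathcal K}\|^2\le L\,\mathbb E[f\mathbf 1_{\mathcal K}]+4/L$. ∎

*Proof of Theorem 4.1.* Let $\Delta=N/L\ge\sqrt N$. By Chernoff's bound, all row and column sums lie in $[\Delta/2,2\Delta]$, except with probability $4Ne^{-\Delta/8}$. On this event,

$$\|\bar f\|^2\ge\frac{L-1}2\cdot\frac1{2L}\Big(1-\frac2L\Big)\ge\frac15 .$$

**Upper bound.** Identify the entities with distinct integers. The score

$$z(a,b)=\tfrac12-\prod_{b':f(a,b')=1}(b-b')^2$$

is positive exactly when $f(a,b)=1$. It is a polynomial in $b$ of degree at most $4\Delta$, so it defines a filter of dimension at most $4\Delta+1$. Apply Lemma C.1 with $\kappa=\lceil4\log L\rceil$ and count the recovered candidates. As in Appendix C, the missed ones contribute mean squared error at most $2L\cdot2^{-\kappa}\le L^{-2}$.

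**Lower bound.** Take $c=\gamma/(20C)$ in Lemma D.1, so that $Z=L^{\gamma/4}$ and $\delta^2\ge L^{-\gamma/5}$.

The support of a filter is the positive set of $z-\Lambda(\phi-\psi)^2-\xi$, for large $\Lambda$ and small $\xi>0$. This matrix has no zero entries, and its rank is at most $R+3\le4N/L^{1+\gamma}$. By (F4), the logarithm of the number of possible unions $\mathcal U$ is

$$O\big(ZN^2L^{-1-\gamma}\log L\big)\le\frac{\delta^2N^2}{2L}.$$

Fix such a union with at most $ZN^2/L$ pairs. The number of ones of $f$ in it is binomial with mean at most $ZN^2/L^2\le\delta^2N^2/(6L)$. By (F2), this number reaches $\delta^2N^2/L$ with probability at most $2^{-\delta^2N^2/L}$.

Except with probability $2^{-\delta^2N^2/(2L)}$, every such union therefore satisfies $L\,\mathbb E[f\mathbf 1_{\mathcal U}]\le\delta^2$. Since $\mathcal K\subseteq\mathcal U$, Lemma D.1 gives $\|\bar f\|\le\mathcal E_\varepsilon+O(\delta)\le\mathcal E_\varepsilon+L^{-c}$ for all the models in (b) at once. For large $L$, the two failure probabilities sum to at most $1/N$. ∎

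## E. Proof of Theorem 5.1: HyperFeatureAttention

**Spectrum of the Interaction.** Let $A$ be the matrix of one factor of (4), indexed by nonzero blocks. It is the point-hyperplane incidence matrix over $\mathbb F_2$. Each row and column has $2^{m-1}-1$ ones, and two distinct rows share $2^{m-2}-1$ ones. Thus

$$AA^\top=2^{m-2}I+(2^{m-2}-1)\mathbf 1\mathbf 1^\top .$$

The matrix of $f$ is $A^{\otimes\ell}$. All its row and column means equal

$$\rho=\Big(\frac{2^{m-1}-1}{2^m-1}\Big)^{\ell}\in\Big[\frac1{2L},\frac1L\Big].$$

So $\bar f=f-\rho$, and $\|\bar f\|^2\ge\frac{L-1}2\rho(1-\rho)\ge1/5$. As an integral operator on $L^2(\mu)$, the kernel $\bar f$ has norm at most $2^{(m-2)/2}/(2^m-1)\le2^{-m/2}$. Applying this bound to each coordinate of a factorization, and then using Cauchy-Schwarz, gives

$$|\mathbb E[\bar fQ]|\le2^{-m/2}\gamma_2(Q)\qquad\text{for every matrix }Q.\tag{9}$$

**Upper Bound.** Let $\chi$ be the polynomial of degree at most $m$ that equals $1$ at the even integers of $[0,m]$ and $0$ at the odd ones. For each odd $r$, it vanishes at $r$ and is positive at $r\pm1$. It therefore has at least two roots in $(r-1,r+1)$, counted with multiplicity. Hence $\chi$ is a product of $m$ real linear factors.

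The score

$$3\ln L\cdot f(a,b)=3\ln L\prod_{r=1}^\ell\chi\big(\langle a^r,\tilde b^r\rangle\big)$$

is thus a product of $M$ factors. Each factor is an inner product in dimension $m+1$ between linear images of $(a,1)$ and $(b,1)$. This is a HyperFeatureAttention score with logit range $3\ln L$.

The number $\langle a^r,\tilde a^r\rangle$ is always even, so $f(a,a)=1$. Token $i$ therefore gives equal weight to itself and its $y_i$ partners, and total weight at most $L^{-2}$ to the other tokens.

As values, take positional unit vectors $w_1,\dots,w_L$ with $|\langle w_i,w_j\rangle|\le\varepsilon$ for $i\ne j$. Normalized random sign vectors achieve this in dimension $O(\varepsilon^{-2}\log L)=O(\ell^5)$. In an $\varepsilon$-run, the inner product of the head output with $w_i$ is within $2\varepsilon+2L^{-2}\le3\varepsilon$ of $1/(1+y_i)$.

The numbers $1/(1+y)$ for $0\le y\le\ell$ are at least $1/(2\ell^2)>6\varepsilon$ apart. The readout therefore recovers $\min(y_i,\ell)$ exactly. By (F2),

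$$\mathbb E(y_i-\ell)_+^2\le\sum_{r\ge1}(2r-1)2^{-\ell-r}=3/L .$$

**Lower Bound.** Apply Lemma D.1 with $c\le1/(40C)$, so that $Z\le L^{1/8}$. Fix one of its filters. Clipping $\lambda$ to $[-B-2,B]$ changes neither the core nor the support. After clipping, $\hat z=z/(4B)$ has entries in $[-1,1]$ and rank at most $R+1$. By (F5), $\gamma_2(\hat z)\le\sqrt{2R}$.

Shifting and rescaling the polynomial in (F6) gives a polynomial $\Pi:[-1,1]\to[0,1]$ of degree $\nu=O(B\log L)$ such that

$$\Pi(\hat z)\ge1/2\ \text{ if }z\ge1,\qquad\Pi(\hat z)\le1/L\ \text{ if }z\le0 .$$

By its Chebyshev expansion, the absolute values of its coefficients sum to $2^{O(\nu)}$. Put

$$Q(a,b)=\mathbf 1\{\phi(a)=\psi(b)\}\,\Pi(\hat z(a,b)).$$

The equality matrix has $\gamma_2\le1$, since it factors through one-hot vectors. By (F5) and the hypothesis on $R$,

$$\gamma_2(Q)\le(2R)^{O(B\log L)}\le2^{m/4}$$

if $c$ is small enough. The same hypothesis forces $m\ge(\log L)/c$, so $2^{-m/4}\le L^{-2}$.

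We have $Q\ge1/2$ on the core and $\mathbb EQ\le(Z+1)/L$. Hence (9) gives

$$\mathbb E[f\mathbf 1_{\rm core}]\le2\,\mathbb E[fQ]\le2\rho\,\frac{Z+1}L+\frac2{L^2}\le\frac{6Z}{L^2}.$$

Summing over the filters yields $L\,\mathbb E[f\mathbf 1_{\mathcal K}]\le6Z^2/L\le\delta^2$. Lemma D.1 now gives $\|\bar f\|\le\mathcal E_\varepsilon+O(\delta)\le\mathcal E_\varepsilon+L^{-c}$. ∎
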